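# A Sharp Threshold for Massively Parallel k-Means Clustering under Center Proximity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact $k$-means clustering of $n$ Euclidean points in the Massively Parallel Computation (MPC) model. Cohen-Addad, Mirrokni and Zhong (2022) gave $O(1)$-round algorithms for $\alpha$-perturbation resilient inputs with $\alpha>6.05$. Their analysis rests on one consequence of resilience, $\alpha$-center proximity: every point is more than $\alpha$ times closer to its own optimal center than to any other. We ask how much center proximity is needed for $O(1)$ rounds. With polynomial total space, and under the 1-vs-2 cycles conjecture, the threshold is
$$\alpha^*=3.112\ldots,\qquad\text{the root larger than 1 of }(\alpha-1)^3(\alpha+1)=4\alpha^2 .$$
For $\alpha>\alpha^*$ we find the optimal clustering in $O(1)$ rounds. For $3<\alpha<\alpha^*$ and polynomial aspect ratio, the round complexity is $\Theta(\log\log n)$. For $\alpha<3$, no algorithm uses $o(\log n)$ rounds. The algorithms are deterministic and fully scalable, and they work for every $k$ and in high dimension. Only the lower bounds use the conjecture.

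## 1. Introduction

The $k$-means problem asks for a partition of a point set into $k$ clusters that minimizes the total squared distance from the points to their cluster means. For very large inputs it is usually studied in the MPC model (Karloff et al., 2010), where the main cost is the number of communication rounds. The hardest case arises when $k$ exceeds the memory of a machine, so that no machine can store a solution.

Approximation in this regime has advanced quickly. Cohen-Addad, Kuhn & Parsaeian (2026) obtained a constant factor in $O(\log\log n\cdot\log\log\log n)$ rounds, and Czumaj et al. (2026) reduced the number of rounds to $O(1)$. Exact clustering is NP-hard, so it is studied under assumptions on the input.

A standard assumption is perturbation resilience (Bilu & Linial, 2010). Awasthi et al. (2012) isolated its most useful consequence, center proximity, and solved $(2+\sqrt3)$-proximal instances in polynomial time. When the centers are input points, the constant was lowered to $1+\sqrt2$ (Balcan & Liang, 2016) and then to $2$ (Angelidakis et al., 2017). Deshpande et al. (2019) studied center proximity for Euclidean means.

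The closest work to ours is that of Cohen-Addad, Mirrokni & Zhong (2022). For $\alpha>6.05$, they find the optimal clusters among the components of near neighbor graphs and select $k$ of them by dynamic programming. In $O(1)$ rounds this gives an exact solution with local memory $n^\delta k$, or a $(1+\varepsilon)$-approximation with local memory $n^\delta$. The method needs the gap around a cluster to exceed the cluster's diameter. That property fails below $2+\sqrt3\approx3.73$ (Ben-David & Reyzin, 2014). This leads to our question:

*For which $\alpha$ does $\alpha$-center proximity allow exact $k$-means in $O(1)$ rounds?*

### 1.1. Our Results and Techniques

An instance is *$\alpha$-proximal* if its optimal clustering is unique and has $\alpha$-center proximity. We write $\Delta\le 2^{n^{o(1)}}$ for the aspect ratio.

**Theorem 1.1** (Above the threshold)**.** *For every constant $\alpha>\alpha^*$, a deterministic fully scalable MPC algorithm finds the optimal $k$-means clustering of every $\alpha$-proximal instance in $O(1)$ rounds and polynomial total space.*

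**Theorem 1.2** (Above three)**.** *For every constant $\alpha>3$, the same holds with $O(\log\log\Delta)$ rounds.*

**Theorem 1.3** (Lower bounds)**.** *Assume the 1-vs-2 cycles conjecture and fix $\delta<1$. Consider MPC algorithms with local memory $O(n^\delta)$ and polynomial total space that find the optimal clustering of every $\alpha$-proximal instance with probability at least $2/3$.*

1. *If $\alpha<\alpha^*$, no such algorithm uses $o(\log\log n)$ rounds.*
2. *If $\alpha<3$, no such algorithm uses $o(\log n)$ rounds.*

*Both bounds hold in dimension $O(\log n)$ with $O(\log n)$-bit integer coordinates.*

The upper bounds apply to any notion of resilience that implies center proximity. The lower bounds concern center proximity only: we do not claim that the hard instances are resilient. We do not optimize total space, and for large $\alpha$ the algorithms of Cohen-Addad et al. (2022) use much less of it. The exact complexity at the two values $\alpha=3$ and $\alpha=\alpha^*$ remains open.

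We start from a polynomial family of candidate clusters, some of which cross the optimal ones. We then repeatedly discard candidates that have no suitable neighbor, as in arc consistency (Mackworth, 1977). If a crossing candidate survives $t$ steps, it starts a chain of crossing sets with edge lengths $g_0<g_1<\dots<g_t$ satisfying
$$g_{i-1}+g_{i+1}>(\alpha-1)g_i\qquad\text{and}\qquad g_{i+1}<\frac{2\alpha}{(\alpha-1)^2}\,g_i .$$
The first inequality forces the chain to grow, and the second limits its growth. The two rates meet at $\alpha^*$, so above $\alpha^*$ every chain has bounded length. Below $\alpha^*$, long geometric chains exist. We bend them slowly in high dimension to encode pointer chasing.

Between $3$ and $\alpha^*$, direct elimination takes up to $O(\log\Delta)$ steps. To speed it up, we show that its dependencies run along the minimum spanning tree, which we never compute in full. We then solve small subproblems on single machines, following the scheduling idea in Algorithm 7 of Cohen-Addad et al. (2022). A small subproblem can involve too many candidates to fit on a machine, so we first compress them by a perceptron-type argument (Novikoff, 1962).

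## 2. Preliminaries and Notation

The input is an integer $k\le n$ and a set $P\subset\mathbb Z^d$ of $n$ points, where $d\le\mathrm{poly}(n)$ and coordinates have $n^{o(1)}$ bits. The output is a cluster label for each point. Let $\Delta$ be the maximum of $4$ and the ratio of the largest to the smallest distance in $P$.

For a nonempty set $X$, let $\mu(X)$ be its mean, $r(X)=\max_{x\in X}\|x-\mu(X)\|$, and $w(X)=\sum_{x\in X}\|x-\mu(X)\|^2$. The cost of a clustering is the sum of $w$ over its clusters. For disjoint $X,Y$, Ward's merging cost is
$$\operatorname{ward}(X,Y)=w(X\cup Y)-w(X)-w(Y)=\frac{|X||Y|}{|X|+|Y|}\|\mu(X)-\mu(Y)\|^2 .$$
Two sets *cross* if they intersect and neither contains the other.

**Definition 2.1.** The instance $(P,k)$ is *$\alpha$-proximal* if it has a unique optimal clustering $\mathcal C^*$, and $\alpha\|p-\mu(C)\|<\|p-\mu(C')\|$ for all distinct $C,C'\in\mathcal C^*$ and all $p\in C$.

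**Constants.** For $\alpha>1$ put
$$\beta=\frac{\alpha-1}{2},\qquad \kappa=\frac{2\alpha}{(\alpha-1)^2},\qquad \eta=\alpha-1-\kappa-\frac1\kappa=\frac{(\alpha-1)^3(\alpha+1)-4\alpha^2}{2\alpha(\alpha-1)^2}.$$
If $\alpha>3$, then $\beta>\alpha/3>1$ and $\kappa<3/2$. The function $(\alpha-1)^3(\alpha+1)/\alpha^2$ is increasing, so $\eta>0$ exactly when $\alpha>\alpha^*$.

Let $\gamma^*=1.395\ldots$ be the positive root of $\gamma^4=2\gamma+1$. For $\gamma=\gamma^*$ we have $(1+\gamma^2)^2=2(1+\gamma+\gamma^2)$. Hence $\alpha=1+\gamma+1/\gamma$ gives $\kappa=\gamma$ and $\eta=0$, and so
$$\alpha^*=1+\gamma^*+1/\gamma^* . \tag{1}$$

**The MPC model.** Machines with bounded local memory compute in synchronous rounds. In a round, a machine sends and receives at most as much data as it can store. An algorithm is *fully scalable* if it works with local memory $O(n^\delta)$ for every constant $\delta>0$.

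**Theorem 2.2** (Goodrich et al., 2011)**.** *Sorting and prefix sums on $\mathrm{poly}(n)$ items, and one step of a CRCW PRAM with $\mathrm{poly}(n)$ processors, have deterministic fully scalable $O(1)$-round implementations with polynomial total space.*

A *table step* computes a table with $\mathrm{poly}(n)$ entries. Each entry is an integer sum, minimum, maximum, AND or OR of $\mathrm{poly}(n)$ terms, and each term depends on $O(1)$ earlier entries. By Theorem 2.2, a table step takes $O(1)$ rounds. Every comparison below involves $O(1)$ square roots of rationals with $n^{o(1)}$ bits, so one machine can decide it exactly.

**Conjecture 2.3** (1-vs-2 cycles; see Coy & Czumaj, 2022)**.** For every constant $\delta<1$, no MPC algorithm with local memory $O(N^\delta)$ and polynomial total space distinguishes one $N$-cycle from two $N/2$-cycles with high probability in $o(\log N)$ rounds.

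## 3. Offline Algorithms for α-Proximal Point Sets

In Sections 3 and 4, the instance is $\alpha$-proximal for a constant $\alpha>3$. After decreasing $\alpha$ slightly, we may assume that it is rational. The proofs for this section are in Appendix A.

### 3.1. Structural Properties

For $p\in B\subseteq P$, define the *demand* of $B$ at $p$ as
$$\operatorname{dem}(B,p)=\max\{\,3\|p-\mu(B)\|,\ \|p-\mu(B)\|+r(B)\,\}.$$

**Lemma 3.1.** *Let $C\ne C'$ be optimal clusters, $p\in C$ and $q\in C'$. Then:*

1. $(\alpha-1)\|p-\mu(C)\|<\|p-q\|$;
2. $\operatorname{diam}(C)<\kappa\|p-q\|$;
3. $\frac\alpha3\operatorname{dem}(C,p)<\|p-\mu(C')\|$.

Part 1 is due to Awasthi et al. (2012). Part 2 follows from Proposition 2.3 of Deshpande et al. (2019).

### 3.2. Candidate Clusters and the Spanning Tree

**Definition 3.2.** A nonempty set $B\subseteq P$ is a *candidate* if all $p\in B$ and $q\in P\setminus B$ satisfy
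$$(\alpha-1)\|p-\mu(B)\|<\|p-q\| \tag{2}$$
and
$$\operatorname{diam}(B)<\kappa\|p-q\|. \tag{3}$$

By Lemma 3.1, the optimal clusters are candidates.

Order the pairs of points by distance, breaking ties by index, and let $T$ be the resulting minimum spanning tree. We often use its *path property*: every edge on the $T$-path from $x$ to $y$ comes no later than $\{x,y\}$, and so has length at most $\|x-y\|$.

A directed edge $f=(p,q)$ has length $\|f\|=\|p-q\|$ and reverse $\bar f$. It *leaves* $B$ if $p\in B$ and $q\notin B$. It *enters* $B$ if $\bar f$ leaves $B$. It is *inside* $B$ if $p,q\in B$.

For crossing candidates $A,B$, let $e(A,B)$ be the first pair in $(A\cap B)\times(A\setminus B)$. This edge is inside $A$ and leaves $B$. Let $F$ be the set of all the directed edges $e(A,B)$.

**Lemma 3.3** (Properties of candidates)**.**

1. *If $B$ is a candidate and $X\subseteq P$ meets $B$, then $B\cap X=\{x\in X:\|x-y\|\le\|y'-y\|\}$ for some $y,y'\in B\cap X$. In particular, there are at most $n^2$ candidates.*
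2. *Every candidate induces a subtree of $T$.*
3. *Every edge of $F$ is an edge of $T$.*

Part 2 adapts an idea of Angelidakis et al. (2017), who showed that the optimal clusters of resilient instances are subtrees of $T$.

### 3.3. Clustering Algorithm

#### 3.3.1. Removing Crossing Candidates

**Definition 3.4** (Support)**.** If $f\in F$ enters a candidate $B$, let
$$\operatorname{Out}(f,B)=\{f'\in F: f'\text{ leaves }B,\ \|f'\|>\beta\|f\|\}.$$
Now let $f=(p,q)\in F$ leave a candidate $B$. The pair $(B,f)$ is always *$0$-supported*. It is *$(t+1)$-supported* if $f$ enters a candidate $B'$ such that

- $\|p-\mu(B')\|>\operatorname{dem}(B,p)$, and
- $(B',f')$ is $t$-supported for every $f'\in\operatorname{Out}(f,B')$.

We call $B'$ a *witness*. Let $\mathcal Q_t$ be the family of candidates $B$ for which $(B,f)$ is $t$-supported for every $f\in F$ leaving $B$.

By induction, a $(t+1)$-supported pair is $t$-supported.

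**Lemma 3.5** (Crossing creates a chain)**.** *Let $t\ge1$, and suppose that a member of $\mathcal Q_t$ crosses an optimal cluster. Then there are edges of $T$ whose lengths $g_0,\dots,g_t$ satisfy*
$$\beta g_i<g_{i+1}<\kappa g_i\quad(0\le i<t),\qquad (\alpha-1)g_i<g_{i-1}+g_{i+1}\quad(0<i<t).$$

Call a family of candidates *clean* if it contains $\mathcal C^*$ and none of its members crosses an optimal cluster.

**Theorem 3.6** (Depth of elimination)**.** *The family $\mathcal Q_t$ is clean if $t\ge\log_\beta\Delta$. If $\alpha>\alpha^*$, it is also clean if $t\ge1+1/(2\eta)$.*

#### 3.3.2. Choosing the Clusters

It remains to extract $\mathcal C^*$ from a clean family without storing $k$ values on one machine. We use two forms of the variance decomposition.

**Lemma 3.7.** *Let $V$ be the disjoint union of nonempty sets or multisets $X_1,\dots,X_s$, where $s\ge2$. Then*
$$w(V)-\sum_i w(X_i)=\sum_{i<j}\frac{|X_i|+|X_j|}{|V|}\operatorname{ward}(X_i,X_j)=\sum_i\Big(1-\frac{|X_i|}{|V|}\Big)\operatorname{ward}(X_i,V\setminus X_i).$$
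*In each of the two sums, the coefficients are positive and add up to $s-1$.*

> **Algorithm 1** Selection from a Clean Family
>
> 1. **Input:** a clean family $\mathcal Q$ and the integer $k$.
> 2. For $V\in\mathcal Q$, let $\sigma(V)$ be the maximum of $\operatorname{ward}(U,V\setminus U)$ over $U\in\mathcal Q$ with $U\subsetneq V$, or $0$ if there is no such $U$.
> 3. For each value $\lambda$ of $\sigma$, let $\mathcal S_\lambda$ consist of the inclusion-maximal members of $\{V\in\mathcal Q:\sigma(V)\le\lambda\}$.
> 4. Return $\mathcal S_\lambda$ for the largest $\lambda$ such that $\mathcal S_\lambda$ partitions $P$ into $k$ sets.

**Lemma 3.8** (Optimal selection)**.** *Algorithm 1 returns $\mathcal C^*$.*

## 4. Implementation in the MPC Model

The proofs omitted from this section are in Appendix B.

### 4.1. Finding Candidate Clusters in MPC

**Lemma 4.1.** *The candidates and $F$ can be computed in $O(1)$ table steps, and $\mathcal Q_t$ in $O(t+1)$ table steps. Algorithm 1 takes $O(1)$ table steps.*

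### 4.2. Accelerated Elimination

When $\alpha\le\alpha^*$, we summarize all levels of support by one number per edge.

**Definition 4.2.** A number $v$ is *valid* for $f=(p,q)\in F$ if both conditions hold:

- **(V1)** If $f$ enters an optimal cluster $C$, then $v\ge\|p-\mu(C)\|$.
- **(V2)** If $f$ leaves a candidate $B$ and $v>\operatorname{dem}(B,p)$, then $(B,f)$ is $t$-supported for every $t$.

Write $f\to f'$ if $f'\in\operatorname{Out}(f,B)$ for some candidate $B$ entered by $f$. Lengths grow by a factor greater than $\beta$ along each arc. A path in this digraph therefore visits at most $\ell=1+\lfloor\log_\beta\Delta\rfloor=n^{o(1)}$ elements of $F$. Let $R(f)$ be the set of edges reachable from $f$, including $f$.

The next lemma allows demands to be rounded, and the errors do not accumulate.

**Lemma 4.3** (Update rule)**.** *Let $f=(p,q)\in F$, and suppose that $v(f')$ is valid for $f'$ whenever $f\to f'$. For each candidate $B$ entered by $f$ and each $f'=(p',q')\in\operatorname{Out}(f,B)$, choose a number $D(B,f')$ between $\operatorname{dem}(B,p')$ and $\frac\alpha3\operatorname{dem}(B,p')$. Then*
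$$\max\big\{\|p-\mu(B)\| : f\text{ enters }B,\ \ v(f')>D(B,f')\text{ for all }f'\in\operatorname{Out}(f,B)\big\} \tag{4}$$
*is valid for $f$. Here $B$ ranges over candidates, and $\max\emptyset=0$.*

**Lemma 4.4** (Compression)**.** *Let $m\ge2$ and let $X\subseteq P$ have at most $2m$ points. In $O(1)$ table steps we can give every candidate $B$ meeting $X$ a code, from a set of $m^{O(1)}\log\Delta$ codes, with the following property. The code and the pairwise distances in $X$ determine $B\cap X$ and numbers*
$$D_B(p)\in\big[\operatorname{dem}(B,p),\ \tfrac\alpha3\operatorname{dem}(B,p)\big]\qquad(p\in B\cap X).$$
*The hidden constants depend only on $\alpha$.*

> **Algorithm 2** Computing Valid Numbers in MPC
>
> 1. **Setup:** let $m=\lceil n^\xi\rceil$ for a small constant $\xi=\xi(\alpha,\delta)>0$. Compute all sets $R(f)$ by repeated Boolean matrix squaring. Mark every edge of $F$ *unfinished*.
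> 2. While an unfinished edge exists, run a *phase*. In a phase, do the following in parallel for each unfinished $f_0$ such that the set $S$ of unfinished edges in $R(f_0)$ has size at most $m$.
>    - (a) Apply Lemma 4.4 to the set $X$ of endpoints of $S$.
>    - (b) Consider each $f=(p,q)\in S$ and each candidate $B$ entered by $f$. If $v(f')>\operatorname{dem}(B,p')$ for every finished $f'=(p',q')\in\operatorname{Out}(f,B)$, create the record $(f,\operatorname{code}(B),\|p-\mu(B)\|)$.
>    - (c) For each edge and code, keep one record with the largest last entry. Send these records, $S$ and the distances in $X$ to one machine.
>    - (d) On that machine, evaluate (4) for the edges of $S$ in decreasing order of length, using $D_B$ for the tests at edges of $S$. Report only $v(f_0)$, and mark $f_0$ *finished*.
> 3. Return $v$.

**Lemma 4.5.** *Algorithm 2 returns a valid number for every edge of $F$ after $O(1)$ phases. It is fully scalable and uses $O(\log\log\Delta)$ rounds and polynomial total space.*

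### 4.3. Final MPC k-Means Algorithms

*Proof of Theorem 1.1.* Let $t=\lceil1+1/(2\eta)\rceil$, which is a constant. By Theorem 3.6, $\mathcal Q_t$ is clean. By Lemma 3.8, Algorithm 1 extracts $\mathcal C^*$ from it. By Lemma 4.1, the whole computation takes $O(1)$ table steps. □

*Proof of Theorem 1.2.* Run Algorithm 2. Let $\mathcal Q$ consist of the candidates $B$ with $v(f)>\operatorname{dem}(B,p)$ for every $f=(p,q)\in F$ leaving $B$.

An edge that leaves an optimal cluster enters another one. Hence (V1) and Lemma 3.1(3) give $\mathcal C^*\subseteq\mathcal Q$. By (V2), $\mathcal Q\subseteq\mathcal Q_t$ for every $t$. Theorem 3.6 shows that $\mathcal Q$ is clean, so Algorithm 1 returns $\mathcal C^*$. Lemmas 4.1 and 4.5 give the resource bounds. □

## 5. Lower Bounds

Nearly orthogonal vectors were used to embed connectivity problems in point sets by Andoni et al. (2014) and Yaroslavtsev & Vadapalli (2018). Repeated shortening of a cycle is a standard way to derive smaller lower bounds from Conjecture 2.3 (Ghaffari et al., 2019; Behnezhad et al., 2019). We need an embedding whose optimal clustering is known exactly and has center proximity arbitrarily close to $\alpha^*$.

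### 5.1. Construction of the Hard Instances

We are given permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,N\}$, with $L\le N$, and a bit $b(v)$ for each $v$. Put $v_0=v$ and $v_j=\pi_j(v_{j-1})$. The task is to compute $b(v_L)$ for every $v$.

Fix $\alpha<\alpha^*$. We may assume $\alpha\ge2$. If $\alpha<3$, let $\gamma=1$. Otherwise use (1) to choose a rational $\gamma\in(1,\gamma^*)$ with $1+\gamma+1/\gamma>\alpha$. In both cases,
$$a:=1+\gamma+1/\gamma>\alpha,\qquad \gamma^4\le2\gamma+1,\qquad 1\le\gamma<1.4. \tag{5}$$
Let $M$ be a sufficiently large even constant, $\theta=\pi/(2M)$, and $H=2LM$.

**Directions.** For $-L\le j\le L$ and $1\le v\le N$, take unit vectors $z(j,v)$ in dimension $O(\log N)$ with pairwise inner products at most $1/2$. A linear binary code of constant rate and relative distance at least $1/4$ provides them. Place $z(j,v)$ in one of two orthogonal coordinate blocks, according to the parity of $j$.

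Each $v$ defines a *wire* with levels $0,\dots,H$. For $-L\le j<L$ and $0\le h\le M$, its direction at level $i=(j+L)M+h$ is the unit vector
$$u_i=\cos(h\theta)\,z(j,v_{|j|})+\sin(h\theta)\,z(j+1,v_{|j+1|}).$$
Consecutive directions on a wire form the angle $\theta$. Different wires use disjoint sets of codewords, so their directions have inner product at most $1/2$.

**Sites.** Put $s_i=\sum_{j<i}\gamma^j$, where the sum starts at $j=0$. The *site* of the wire at level $i$ is
$$x_i=\Big(\sqrt{1-4(\gamma-1)^2}\;s_i,\ \ 2\gamma^iu_i\Big).$$
We have $\gamma^i-\gamma^j=(\gamma-1)(s_i-s_j)$. Hence any two sites $x,x'$ with levels $i,j$ and directions $u,u'$ satisfy
$$\|x-x'\|^2=(s_i-s_j)^2+4\gamma^{i+j}\|u-u'\|^2. \tag{6}$$

Delete level $H$ of wire $v$ if $b(v_L)=0$, and delete level $0$ otherwise. Each wire now has an even number $H$ of sites. Let $\mathcal M$ be the unique partition of all sites into pairs that are consecutive on a wire, and let $k=|\mathcal M|=NH/2$.

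**Multiplicities.** Write $\gamma=\gamma_1/\gamma_2$ in lowest terms and put $Q=\gamma_1^{2H}$. A site at level $i$ carries $Q\gamma^{-2i}$ points, which is a positive integer. The total number of points satisfies $N\le n\le NHQ$.

Finally, move the points to distinct positions of a grid of spacing $1/\mathrm{poly}(n)$, each within distance $\zeta=n^{-c}$ of its site, for a large constant $c$. Rescaling gives a set $P$ with $O(\log n)$-bit integer coordinates.

**Lemma 5.1.** *The instance $(P,k)$ is $\alpha$-proximal, and its optimal clustering is the one given by $\mathcal M$.*

The proof is in Appendix C.

### 5.2. The Reduction

*Proof of Theorem 1.3.* Suppose that an algorithm solves $\alpha$-proximal instances in $R$ rounds.

Each stretch of $M$ levels of a wire depends only on $j$ and one entry $(y,\pi_j(y))$. Both ends of wire $v$ are built from the vertex $v_L$, so both can look up $b(v_L)$. Thus $P$ can be constructed in $O(1)$ rounds without following any wire.

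The sites at levels $LM$ and $LM+1$ come from the entry $(v,\pi_1(v))$, so they can be labeled by $v$. Since $LM$ is even, they share an optimal cluster exactly when $b(v_L)=0$. The clustering therefore reveals $b(v_L)$ for every $v$.

Run this in parallel for every bit of the vertex names, taking majorities over $O(\log N)$ independent copies. With high probability, this composes $L$ permutations in $O(R+1)$ rounds.

Now take a graph that is either one $N_0$-cycle or two $N_0/2$-cycles. On its $N=2N_0$ directed edges, let $\varphi$ send $(x,y)$ to $(y,z)$, where $z$ is the other neighbor of $y$. There are two cycles exactly when $\varphi^{N_0/2}$ is the identity. For even $L\ge4$, Horner's rule in base $L/2$ computes this power with $O(\log N/\log L)$ compositions of at most $L$ permutations each. The total number of rounds is
$$O\big((R+1)\log N/\log L\big).$$

For part 1, take $L=2\lceil\sqrt{\log N}\,\rceil$. Then $n=N^{1+o(1)}$, and $R=o(\log\log n)$ gives $o(\log N)$ rounds in total.

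For part 2, we have $\gamma=Q=1$. Take $L=2\lceil N^\xi\rceil$, where $\xi\in(0,1)$ satisfies $(1+\xi)\delta<1$. Then $n=O(N^{1+\xi})$, and $R=o(\log n)$ gives $o(\log N)$ rounds in total.

In both cases the local memory is $N^{1-\Omega(1)}$ and the total space is polynomial. This contradicts Conjecture 2.3. □

## A. Missing Details of Section 3

### A.1. Proof of Lemma 3.1

Write $c=\mu(C)$, $c'=\mu(C')$ and $D=\|c-c'\|$.

*Part 1.* Proximity and the triangle inequality give
$$\alpha\|p-c\|<\|p-q\|+\|q-c'\|,\qquad \alpha\|q-c'\|<\|p-q\|+\|p-c\|.$$
Hence the larger of $\|p-c\|$ and $\|q-c'\|$ is less than $\|p-q\|/(\alpha-1)$.

*Part 2.* Squaring $\alpha\|x-c\|<\|x-c'\|$ shows that $C$ lies in the open ball with center $(\alpha^2c-c')/(\alpha^2-1)$ and radius $\alpha D/(\alpha^2-1)$. The symmetric statement holds for $C'$. The centers of the two balls are at distance $(\alpha^2+1)D/(\alpha^2-1)$. Thus
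$$\operatorname{diam}(C)<\frac{2\alpha D}{\alpha^2-1},\qquad \|p-q\|>\frac{(\alpha-1)^2D}{\alpha^2-1}.$$

*Part 3.* Put $s=\|p-c'\|$. Then $\alpha\|p-c\|<s$, which handles the first term of the demand. For $z\in C$, proximity gives $(\alpha-1)\|z-c\|<D\le\|p-c\|+s$. Therefore
$$(\alpha-1)\big(\|p-c\|+r(C)\big)<\alpha\|p-c\|+s<2s.$$
Since $\alpha/3<\beta$, this handles the second term. □

### A.2. Proof of Lemma 3.3

Write $b=\mu(B)$.

*Part 1.* Let $y$ be a point of $B\cap X$ farthest from $b$. Every point of $B\cap X$ is within $2\|y-b\|$ of $y$. By (2), every point outside $B$ is strictly farther than that. Take $y'\in B\cap X$ farthest from $y$. The count follows by setting $X=P$.

*Part 2.* Otherwise $T$ has a path $x,q,\dots,q',x'$ with $x,x'\in B$ whose interior is nonempty and lies outside $B$. By (2) and the path property,
$$\|x-x'\|\le\|x-b\|+\|x'-b\|<\frac{\|x-q\|+\|x'-q'\|}{\alpha-1}\le\frac{\|x-x'\|}{\beta}.$$
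This is impossible because $\beta>1$.

*Part 3.* Let $e(A,B)=(p,q)$. By part 2, the $T$-path from $p$ to $q$ stays in $A$. So it has an edge between $A\cap B$ and $A\setminus B$. That edge comes no later than $\{p,q\}$, and hence equals $\{p,q\}$. □

### A.3. Proof of Lemma 3.5

We use the following consequence of Lemma 3.3(2) and the path property.

> $(*)$ If an edge $f$ of $T$ leaves a candidate $A$ and enters a candidate $A'$, then $\|f\|\le\|x-x'\|$ for all $x\in A$ and $x'\in A'$.

Indeed, the subtrees $A$ and $A'$ lie on opposite sides of $f$.

A *link* is a triple $(V,W,f)$ with three properties:

- $V$ and $W$ are crossing candidates.
- $f$ is a directed edge of $T$ that is inside $V$ and enters $W$.
- The edge $e(W,V)=(p,q)$ satisfies $\|p-\mu(V)\|\ge\|f\|/2$.

We call $e(W,V)$ the *exit* of the link.

**Lemma A.1** (Starting a chain)**.** *Let $f$ be an edge of $T$ inside a candidate $V$. Suppose that $f$ enters $W$ and leaves $W'$, and that $W,W'$ are candidates crossing $V$. Then $(V,W,f)$ or $(V,W',\bar f)$ is a link.*

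*Proof.* Let $p\in W$ and $p'\in W'$ be the tails of $e(W,V)$ and $e(W',V)$. By $(*)$,
$$\|f\|\le\|p-p'\|\le\|p-\mu(V)\|+\|p'-\mu(V)\|.$$
One of the last two terms is at least $\|f\|/2$. □

**Lemma A.2** (Extending a chain)**.** *Let $(V,W,f)$ be a link with exit $h=(p,q)$.*

1. *We have $\beta\|f\|<\|h\|<\kappa\|f\|$.*
2. *Suppose that $h$ enters a candidate $V'$ with $\|p-\mu(V')\|>\operatorname{dem}(V,p)$. Then $(W,V',h)$ is a link, and its exit $h'$ satisfies $(\alpha-1)\|h\|<\|f\|+\|h'\|$.*

*Proof.* The edge $h$ leaves $V$, so (2) gives $\|h\|>(\alpha-1)\|p-\mu(V)\|\ge\beta\|f\|$. The edge $h$ is inside $W$ and $f$ enters $W$, so (3) gives $\|h\|\le\operatorname{diam}(W)<\kappa\|f\|$. This proves part 1.

For part 2, suppose that $V'\subseteq W$. Then $\mu(V')$ lies in the convex hull of $W$, and $p\in W$. Hence
$$\|p-\mu(V')\|\le\operatorname{diam}(W)<\tfrac32\|f\|\le3\|p-\mu(V)\|\le\operatorname{dem}(V,p),$$
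contrary to the assumption. So $V'\not\subseteq W$. Since $q\in V'\cap W$ and $p\in W\setminus V'$, the sets $W$ and $V'$ cross.

Let $x\in V\cap W$ be the head of $f$, and let $p'\in V'\cap W$ be the tail of $h'=e(V',W)$. Apply $(*)$ to $h$, and then apply (2) to $W$ at $x$:
$$\|h\|\le\|x-\mu(W)\|+\|p'-\mu(W)\|<\frac{\|f\|}{\alpha-1}+\|p'-\mu(W)\|. \tag{7}$$
By part 1, $\|f\|/(\alpha-1)<\|h\|/2$. So $\|p'-\mu(W)\|>\|h\|/2$, and $(W,V',h)$ is a link.

Finally, $h'$ leaves $W$, so $\|p'-\mu(W)\|<\|h'\|/(\alpha-1)$. Substituting this in (7) finishes the proof. □

*Proof of Lemma 3.5.* Say that a link $(V,W,f)$ has *credit $j$* if one of $V,W$ is an optimal cluster and the other set $Y$ has this property: $(Y,f')$ is $j$-supported for every $f'\in F$ that leaves $Y$ and has $\|f'\|>\beta\|f\|$.

*There is a link of credit $t-1$.* Let $B\in\mathcal Q_t$ cross $C\in\mathcal C^*$. The edge $h=e(C,B)=(p,q)$ leaves $B$. Let $B'$ be a witness that $(B,h)$ is $t$-supported. The edge $f=e(B,C)$ leaves $C$ and enters another optimal cluster $C'$.

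We cannot have both $B'\subseteq C$ and $C'\subseteq B$. In that case $\|\mu(B')-\mu(C)\|\le r(C)$ and $\|\mu(C')-\mu(B)\|\le r(B)$. Since $p\in B\cap C$, the choice of $B'$ and Lemma 3.1(3) would give
$$\|p-\mu(C')\|\le\operatorname{dem}(B,p)<\|p-\mu(B')\|\le\operatorname{dem}(C,p)<\|p-\mu(C')\|.$$
So one of the following cases holds.

- If $C'\not\subseteq B$, then $C'$ crosses $B$, because $f$ is inside $B$ and enters $C'$. By Lemma A.1, $(B,C',f)$ or $(B,C,\bar f)$ is a link.
- If $B'\not\subseteq C$, then $B'$ crosses $C$, because $h$ is inside $C$ and enters $B'$. By Lemma A.1, $(C,B',h)$ or $(C,B,\bar h)$ is a link.

A link containing $B$ has credit $t-1$ because $B\in\mathcal Q_t$. The link $(C,B',h)$ has credit $t-1$ because $B'$ is a witness.

*A link of credit $j\ge1$ extends to a link of credit $j-1$.* Let $(V,W,f)$ be the link and $h$ its exit.

- If $V$ is optimal, let $V'$ be the optimal cluster entered by $h$. By Lemma 3.1(3), Lemma A.2 applies. The link $(W,V',h)$ still has credit $j$, since $Y=W$ is unchanged and $\|h\|>\|f\|$.
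- If $W$ is optimal, then $Y=V$. The edge $h\in F$ leaves $V$ and has $\|h\|>\beta\|f\|$, so $(V,h)$ is $j$-supported. Let $V'$ be a witness. By Lemma A.2, $(W,V',h)$ is a link, and it has credit $j-1$.

We can therefore extend $t-1$ times. This gives $t$ links whose edges are $f_0,\dots,f_{t-1}$, where each $f_{i+1}$ is the exit of the preceding link. Let $f_t$ be the exit of the last link. By Lemma A.2, the lengths $g_i=\|f_i\|$ satisfy the stated inequalities. □

### A.4. Proof of Theorem 3.6

If $f\in F$ leaves an optimal cluster, the optimal cluster that it enters is a witness at every level. This follows from Lemma 3.1(3) by induction on $t$. Hence $\mathcal C^*\subseteq\mathcal Q_t$.

Suppose that a member of $\mathcal Q_t$ crosses an optimal cluster, and take the lengths from Lemma 3.5. Then $\beta^t<g_t/g_0\le\Delta$, which proves the first claim.

Now let $\alpha>\alpha^*$. The ratios $\rho_i=g_{i+1}/g_i$ satisfy $1<\rho_i<\kappa<3/2$. The function $x+1/x$ increases on $[1,\infty)$, so for $0<i<t$,
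$$\rho_i-\rho_{i-1}>\alpha-1-\frac1{\rho_{i-1}}-\rho_{i-1}>\alpha-1-\frac1\kappa-\kappa=\eta .$$
Summing gives $(t-1)\eta<1/2$, which proves the second claim. □

### A.5. Proofs of Lemmas 3.7 and 3.8

*Proof of Lemma 3.7.* Put $n_i=|X_i|$ and $\mu_i=\mu(X_i)$. The left side equals
$$\sum_i n_i\|\mu_i-\mu(V)\|^2=\frac1{|V|}\sum_{i<j}n_in_j\|\mu_i-\mu_j\|^2 .$$
The second expression gives the first identity. The first expression gives the other identity, because
$$\operatorname{ward}(X_i,V\setminus X_i)=\frac{n_i|V|}{|V|-n_i}\|\mu_i-\mu(V)\|^2 .$$
Both coefficient sums equal $s-1$ because $\sum_i n_i=|V|$. □

**Lemma A.3** (Splitting gains less than merging costs)**.** *Let $C=X\sqcup Y$ be an optimal cluster with $X,Y\neq\emptyset$, and let $C'\ne C''$ be optimal clusters. Then $\operatorname{ward}(X,Y)<\operatorname{ward}(C',C'')$.*

*Proof.* If $C\notin\{C',C''\}$, split $C$ and merge $C'$ with $C''$. This gives a different $k$-clustering, which costs strictly more.

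Otherwise, say $C=C'$. Moving $X$ or $Y$ into $C''$ strictly increases the cost. So both $\operatorname{ward}(X,C'')$ and $\operatorname{ward}(Y,C'')$ exceed $\operatorname{ward}(X,Y)$. Lemma 3.7 for $X,Y,C''$ now gives
$$\operatorname{ward}(X,Y)+\operatorname{ward}(C,C'')>2\operatorname{ward}(X,Y).$$
This last step is the classical reducibility of Ward's method (see Murtagh, 1983). □

*Proof of Lemma 3.8.* Since $\mathcal Q$ is clean, each member either lies in one optimal cluster or is a union of at least two optimal clusters. Let $\lambda^*=\max_{C\in\mathcal C^*}\sigma(C)$.

Let $V\in\mathcal Q$ be the union of optimal clusters $C_1,\dots,C_s$ with $s\ge2$. Comparing the two sums in Lemma 3.7 gives
$$\sigma(V)\ge\max_i\operatorname{ward}(C_i,V\setminus C_i)\ge\min_{i<j}\operatorname{ward}(C_i,C_j)>\lambda^* .$$
The last inequality is Lemma A.3 if $\lambda^*>0$. If $\lambda^*=0$, it holds because the optimal means are distinct. It follows that $\mathcal S_{\lambda^*}=\mathcal C^*$.

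For $\lambda>\lambda^*$, every member of $\mathcal S_\lambda$ is a union of optimal clusters. If such a family partitions $P$ into $k$ sets, it equals $\mathcal C^*$. □

## B. Missing Details of Section 4

### B.1. Proof of Lemma 4.1

By Lemma 3.3(1), it suffices to examine $n^2$ balls. Tabulate their members, sizes, coordinate sums, radii and diameters. Then test (2) and (3) for all pairs of points, and remove duplicate sets.

Containment and crossing are determined by ANDs and ORs over the points. Each $e(A,B)$ is a minimum over at most $n^2$ pairs. One level of Definition 3.4 is an AND over $\operatorname{Out}(f,B')$ followed by an OR over $B'$.

In Algorithm 1, each $\sigma(V)$ is a maximum of terms computed from sizes and coordinate sums. We test all values of $\lambda$ in parallel. Maximality is an AND over candidates, and the partition test is a count for each point. □

### B.2. Proof of Lemma 4.3

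Let $v$ be the value of (4).

For (V1), suppose that $f$ enters $C\in\mathcal C^*$. Each $f'=(p',q')\in\operatorname{Out}(f,C)$ enters another optimal cluster $C'$. By (V1) for $f'$ and Lemma 3.1(3),
$$v(f')\ge\|p'-\mu(C')\|>\tfrac\alpha3\operatorname{dem}(C,p')\ge D(C,f').$$
So $C$ takes part in the maximum.

For (V2), suppose that $f$ leaves a candidate $A$ and $v>\operatorname{dem}(A,p)\ge0$. Let $B$ attain the maximum. Every $f'=(p',q')\in\operatorname{Out}(f,B)$ has $v(f')>\operatorname{dem}(B,p')$. By (V2) for $f'$, the pair $(B,f')$ is $t$-supported for all $t$. Hence $B$ is a witness for $(A,f)$ at every level. □

### B.3. Proof of Lemma 4.4

The code contains the points $y,y'$ of Lemma 3.3(1), which determine $B\cap X$. If $B$ is a singleton, we record this and put $D_B=0$.

Otherwise put $\varepsilon=(\alpha-3)/108$, $r=r(B)>0$ and $z=\mu(B)-y$. Let $\varrho$ be the power of two with $r\le\varrho<2r$. There are $O(\log\Delta)$ possible values of $\varrho$.

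We approximate $z$ by a short sum $u$. Start with $u=0$. While some $p\in B\cap X$ has
$$|\langle p-y,\ z-u\rangle|>4\varepsilon^2r^2,$$
take the first such $p$ and add $\pm\varepsilon^2(p-y)$ to $u$, using the sign of the inner product.

Since $\|p-y\|\le2r$, each step decreases $\|z-u\|^2$ by more than $8\varepsilon^4r^2-4\varepsilon^4r^2$. Initially $\|z\|^2\le r^2$, so there are at most $1/(4\varepsilon^4)$ steps. Each takes $O(1)$ table steps.

Let $\nu$ be a multiple of $\varepsilon^2\varrho^2$ nearest to $\|z\|^2$, and let $\tilde r$ be $r$ rounded up to a multiple of $\varepsilon\varrho$. Given $\varrho$, each has $O(1)$ possible values. Add $\varrho$, $\nu$, $\tilde r$ and the list of signed points defining $u$ to the code. There are $m^{O(1)}\log\Delta$ codes in total.

For $p\in B\cap X$, the code and the distances in $X$ determine
$$s(p)=\|p-y\|^2-2\langle p-y,u\rangle+\nu .$$
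This differs from $\|p-\mu(B)\|^2$ by at most $8\varepsilon^2r^2+\varepsilon^2\varrho^2\le9\varepsilon^2\varrho^2$. Hence $\tau(p)=\sqrt{\max\{s(p),0\}}+3\varepsilon\varrho$ satisfies
$$\|p-\mu(B)\|\le\tau(p)\le\|p-\mu(B)\|+6\varepsilon\varrho .$$
Put $D_B(p)=\max\{3\tau(p),\ \tau(p)+\tilde r\}$. Since $\varrho<2r\le2\operatorname{dem}(B,p)$,
$$\operatorname{dem}(B,p)\le D_B(p)\le\operatorname{dem}(B,p)+18\varepsilon\varrho\le(1+36\varepsilon)\operatorname{dem}(B,p)=\tfrac\alpha3\operatorname{dem}(B,p).\qquad\square$$

### B.4. Proof of Lemma 4.5

For $f\in F$, let $T_f$ be the vertex set of the component of $T-f$ that contains the head of $f$.

**Lemma B.1** (Dependencies follow the tree)**.** *For every $f'\in R(f)$, some directed path in $T$ starts with $f$ and ends with $f'$. Every edge before $f'$ on this path is shorter than $\|f'\|/\beta$.*

*Proof.* First let $f\to f'$ through a candidate $B$. Let $x$ be the head of $f$ and $p'$ the tail of $f'$. Walk along $f$, then along the $T$-path from $x$ to $p'$, which is inside $B$, and then along $f'$.

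This walk never backtracks. Indeed, neither $f$ nor $f'$ is inside $B$, and $f'\ne\bar f$ because it is longer. By the path property and (2), each edge between $x$ and $p'$ has length at most
$$\|x-\mu(B)\|+\|p'-\mu(B)\|<\frac{\|f\|+\|f'\|}{\alpha-1}<\frac{\|f'\|}{\beta}.$$
Also $\|f\|<\|f'\|/\beta$.

In general, join these walks along their shared edges. The result never backtracks, so it is a path in $T$. The length bound follows by induction. □

*Proof of Lemma 4.5.*

**Correctness.** Let $f\in S$ and $f\to f'$. Then $f'\in R(f_0)$. So $f'$ is either finished, or it lies in $S$ and is processed before $f$.

Step (b) performs the tests of (4) at finished edges, using exact demands. The code of $B$ determines which edges of $S$ leave $B$ and the thresholds used at those edges. Step (c) therefore does not change the maximum in (4). By Lemma 4.3 and induction, every computed number is valid. Different machines may compute different valid numbers for one edge, but only one number is reported for it.

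**Cost of a phase.** Each machine in step (d) receives $m^{O(1)}\log\Delta$ items of $n^{o(1)}$ bits. They fit in memory $n^\delta$ if $\xi$ is small enough. The rest of the phase consists of $O(1)$ table steps and sorting operations.

**Number of phases.** We claim that if $f$ is unfinished after $j$ phases, then $|T_f|\ge(m/\ell)^j$. This is clear for $j=0$.

Let $j\ge1$. At the start of phase $j$, the set $S$ of unfinished edges of $R(f)$ had more than $m$ elements. By Lemma B.1, they all point away from the tail of $f$, and a path starting with $f$ contains at most $\ell$ of them.

Call $g\in S$ *extreme* if no other edge of $S$ is inside $T_g$. Every edge of $S$ lies on the path from $f$ to some extreme edge. So there are more than $m/\ell$ extreme edges. Their sets $T_g$ are pairwise disjoint subsets of $T_f$, and by induction each has size at least $(m/\ell)^{j-1}$. This proves the claim.

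Since $|T_f|\le n$ and $m/\ell\ge n^{\xi-o(1)}$, there are $O(1/\xi)=O(1)$ phases.

**Setup.** The sets $R(f)$ are obtained from $\lceil\log_2\ell\rceil=O(\log\log\Delta)$ Boolean squarings, each of which is one table step. □

## C. Missing Details of Section 5

### C.1. Proof of Lemma 5.1

We first treat the multiset in which every point is exactly at its site. We then account for the move to the grid. Put $\chi=\|u_i-u_{i+1}\|\le\theta$, which is the same for all wires and levels.

**The matching is optimal.** For sites $x,x'$ at levels $i,j$, the cost of merging their points is
$$\operatorname{ward}(x,x')=Q\,\frac{\|x-x'\|^2}{\gamma^{2i}+\gamma^{2j}} .$$
Using (5) and (6), we distinguish three cases.

- If the sites are consecutive on a wire, the cost is $\omega Q$, where $\omega=(1+4\gamma\chi^2)/(1+\gamma^2)$. This does not depend on the level, and $\omega\le0.6$ for large $M$.
- If $|i-j|\ge2$, the cost is at least $Q(\gamma+1)^2/(\gamma^4+1)\ge Q(\gamma+1)/2\ge Q$.
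- If $|i-j|\le1$ and the wires differ, then $\|u-u'\|\ge1$. The cost is at least $4Q/(\gamma+1/\gamma)\ge Q$.

By Lemma 3.7, a group of $s$ sites costs at least $\omega Q(s-1)$. If it contains two sites that are not consecutive on a wire, it costs at least $0.4/n$ more.

The cost of $\mathcal M$ is $\omega Qk$. Any other partition of the $2k$ sites into at most $k$ groups has a group containing such a pair. Therefore
$$\text{every other such partition costs at least }\ \omega Qk+0.4/n. \tag{8}$$

**Proximity on the line.** A pair at levels $j,j+1$ has mean $\mu_j=(\gamma^2x_j+x_{j+1})/(1+\gamma^2)$. Let
$$\tau_j=\frac{\gamma^2s_j+s_{j+1}}{1+\gamma^2}$$
be the corresponding mean of the numbers $s_j$ and $s_{j+1}$. In units of $\gamma^j/(1+\gamma^2)$, the distances on the line are:

| | to $\tau_{j-2}$ | to $\tau_j$ | to $\tau_{j+2}$ |
|---|---|---|---|
| from $s_j$ | $a$ | $1$ | $a\gamma^2+1+\gamma^2$ |
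| from $s_{j+1}$ | $a+1+\gamma^2$ | $\gamma^2$ | $a\gamma^2$ |

The inequality $a+1+\gamma^2\ge a\gamma^2$ is equivalent to $\gamma^4\le2\gamma+1$, which holds by (5). The remaining means are farther away. So for $i\in\{j,j+1\}$ and every other pair $(l,l+1)$ of $\mathcal M$ on the same wire,
$$|s_i-\tau_l|\ge a\,|s_i-\tau_j|. \tag{9}$$

**Proximity in space.** Let $i\in\{j,j+1\}$. By (6) and the table,
$$\|x_i-\mu_j\|\le\sqrt{1+6\theta^2}\;|s_i-\tau_j|\le\sqrt{1+6\theta^2}\;\gamma^i/2 . \tag{10}$$

Consider another pair $(l,l+1)$ on the same wire. With $\lambda=\gamma^2/(1+\gamma^2)$,
$$\|x_i-\mu_l\|^2=\lambda\|x_i-x_l\|^2+(1-\lambda)\|x_i-x_{l+1}\|^2-\lambda(1-\lambda)\|x_l-x_{l+1}\|^2 .$$
The same identity holds on the line. Compare the two using (6), together with $\lambda(1-\lambda)\le1/4$ and $|s_i-\tau_l|\ge\gamma^{l-1}$. This gives
$$\|x_i-\mu_l\|^2\ge(s_i-\tau_l)^2-\gamma^{2l+1}\theta^2\ge(1-3\theta^2)(s_i-\tau_l)^2 . \tag{11}$$

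Now consider a mean $\mu'$ on another wire, and drop the first coordinate. Then $\mu'$ becomes a positive combination of two unit vectors at angle $\theta$, each having inner product at most $1/2$ with $u_i$. The cosine of its angle with $u_i$ is therefore at most $1/(2\cos(\theta/2))\le0.6$. The site $x_i$ becomes $2\gamma^iu_i$, so
$$\|x_i-\mu'\|\ge0.8\cdot2\gamma^i=1.6\,\gamma^i . \tag{12}$$

By (9)–(12), the distance from a site to any other mean, divided by the distance to its own mean, is at least
$$\frac{\min\{a\sqrt{1-3\theta^2},\ 3.2\}}{\sqrt{1+6\theta^2}} .$$
Since $\alpha<a<3.2$, this is a constant $\alpha'>\alpha$ once $M$ is large enough. Every site is at distance at least $1/3$ from its own mean. Hence the $\alpha$-proximity inequalities hold with a constant additive margin.

**Moving to the grid.** We work before the final rescaling. All sites have norm at most $\mathrm{poly}(n)$. For centers of norm at most $\mathrm{poly}(n)$, moving every point by at most $\zeta$ changes the cost by at most $\zeta\cdot\mathrm{poly}(n)$. These polynomials do not depend on $c$.

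Let $Z$ be the set of means of any optimal clustering of $P$. Comparing that clustering with $\mathcal M$ shows that $Z$ has cost at most $\omega Qk+\zeta\cdot\mathrm{poly}(n)$ on the unmoved multiset.

Assign each site to a nearest center in $Z$. For large $c$, (8) forces the resulting partition to be $\mathcal M$. Serving a group $X$ from a center $z$ costs $w(X)+|X|\,\|z-\mu(X)\|^2$. So each center of $Z$ lies within $\sqrt{\zeta\cdot\mathrm{poly}(n)}=o(1)$ of the mean of its pair.

In an optimal clustering, every point belongs to a nearest center. By the constant margin, the optimal clustering of $P$ is therefore the one given by $\mathcal M$, and in particular it is unique. Its points and means have moved by at most $\zeta$, so it still has $\alpha$-center proximity. □
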